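\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A Sharp Triangle Inequality for Bayes Error and Chernoff Information between Zero-Mean Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how differences between zero-mean Gaussian models accumulate. Let $P_T$ be the smallest error probability in testing two equiprobable models from $T$ samples, and let $Q$ be the normal tail function. We prove that $Q^{-1}(P_T)$ is a metric on positive definite covariance matrices, in every dimension and for every $T$. We also prove that $Q^{-1}(P_T)/\sqrt{T}$ is nondecreasing in $T$. Its limit is $\sqrt{2CI}$, where $CI$ is the Chernoff information, so the square root of Chernoff information is a metric as well. This contains Sra's metric theorem for the log-determinant divergence as a special case. For Gaussian trees, the results give upper and lower bounds along any chain of grafting operations, whether or not the operations are independent. The triangle inequality is sharp when the dimension is unrestricted: every triple of distances that satisfies it is approached by normalized trees of equal entropy connected by grafting chains. Finally, we show that optimal linear dimension reduction is stable under errors in the two covariance matrices.
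\end{abstract}

\end{frontmatter}

\section{Introduction}

A Gaussian graphical model can be turned into another one by a sequence of small changes, such as moving one edge of a tree at a time. The statistical effect of one change is often easy to compute. This paper asks what these individual effects imply about the two ends of the sequence.

\subsection{Motivation and related works}

The error exponent of a Bayesian test between two distributions is their Chernoff information \cite{chernoff}. With finitely many hypotheses, the exponent is the smallest Chernoff information of a pair \cite{westover}. The dependence of error exponents and divergences on graph structure was studied for Gaussian trees in \cite{tan} and for general Gaussian graphs in \cite{jog}.

Li, Wei, Wang and Yuan \cite{li2016,li2017,li2017b} computed the Chernoff information between two trees that differ by one grafting operation, which detaches a subtree and attaches it elsewhere. They then asked how Chernoff information accumulates over several operations. For operations acting on separate parts of the tree they proved that it cannot decrease. For overlapping operations they found examples in which it does decrease, and no general bound was obtained.

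A triangle inequality would bound the accumulation in both directions. For arbitrary distributions there is none: two distributions with disjoint supports can both have finite Chernoff information with a third. For the exact error probabilities $P_{ab}$ of three distributions, the triangle inequality for total variation gives
\begin{align}
P_{13}\ge P_{12}+P_{23}-\tfrac12. \label{trivial}
\end{align}
This says nothing once $P_{12}$ and $P_{23}$ are at most $1/4$.

The closest result for Gaussian models is due to Sra \cite{sra}. He proved that the square root of
\begin{align}
S(\Sigma_1,\Sigma_2)=\ln\frac{|(\Sigma_1+\Sigma_2)/2|}{\sqrt{|\Sigma_1||\Sigma_2|}} \label{Sdiv}
\end{align}
is a metric. The quantity $S/2$ is the Bhattacharyya distance, which is the Chernoff exponent with its parameter fixed at $1/2$. Sra's theorem has been extended to quantum Jensen divergences \cite{virosztek,sra2,tzhang}, and a relaxed triangle inequality is known for the Kullback--Leibler divergence between Gaussians \cite{yzhang}. These results concern divergences with explicit formulas. Chernoff information involves an optimization that in general has no closed form \cite{nielsen}. The exact error probability is a sum of tail probabilities of quadratic forms. It is usually computed numerically \cite{das} or estimated through bounds that lose constant factors \cite{dmr,zhou}.

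\subsection{Contribution}

Throughout the paper the models have zero mean and positive definite covariance matrices, and the two hypotheses of a test are equally likely. Our main result is that, for any three models and any common number of samples,
\begin{align}
P_{13}\ge Q\big(Q^{-1}(P_{12})+Q^{-1}(P_{23})\big), \label{headline}
\end{align}
where $Q$ is the standard normal tail function. For example, $P_{12}=P_{23}=0.1$ forces $P_{13}>0.005$ in every dimension. Equivalently, the inverse error function of the total variation distance is a metric on zero-mean Gaussians.

The second result describes accumulation over samples. If $P_T$ is the error probability with $T$ samples, then $Q^{-1}(P_T)/\sqrt T$ is nondecreasing and tends to $\sqrt{2CI}$. It follows that $\sqrt{CI}$ is a metric. So is the inverse square root of the sample size, interpolated to real values, that is needed to reach a given error probability.

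The third result is that these triangle inequalities for $Q^{-1}(P_T)$ and $\sqrt{CI}$ have no dimension-free improvement, even for the trees considered in \cite{li2017}. Every finite Euclidean configuration is approached by normalized trees of equal entropy that are connected by grafting chains.

The proofs rest on a reduction to the plane. Twice the error probability is the Gaussian measure of a planar region, which is read off from the path of steepest descent through the Chernoff saddle point. Two inequalities along this path compare the region with the one bounded by a straight line.

\subsection{Comparison with former papers}

\noindent$\bullet$ The ordering in \cite{li2017,li2017b} requires independent grafting operations and concerns the error exponent. Our bounds hold for all chains, for graphs with cycles, and at finite sample size.

\noindent$\bullet$ Sra's theorem follows from our Chernoff metric by restriction to block matrices $\Sigma\oplus\Sigma^{-1}$. As in \cite{sra}, we pass from diagonal to general matrices by a rearrangement of eigenvalues. The diagonal case needs a new argument, because neither $CI$ nor $P_T$ is a sum over coordinates.

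\noindent$\bullet$ Contour integration for quadratic forms is classical \cite{rice}, and for a pure shift of the mean the planar formula is Craig's formula for $Q$ \cite{craig}. The new steps are the inequalities along the contour and the comparisons drawn from them.

\noindent$\bullet$ Monotonicity in $T$ implies $P_T\ge Q(\sqrt{2T\,CI})$. For infinitesimally close models this reduces to $\mathbb{E}|F|\le\sqrt{2/\pi}\,\|F\|_2$ for centered Gaussian quadratic forms $F$, which is a case of a recent moment inequality \cite{chaos}.

\subsection{Organization}

Section \ref{s2} sets up the testing problem. Section \ref{s3} studies the error probability as a function of the generalized eigenvalues. The triangle inequalities are stated in Section \ref{s4}. They are applied to grafting chains in Section \ref{s5} and to dimension reduction in Section \ref{s6}. Section \ref{s7} concludes, and the longer proofs are in the appendices.

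\section{Formulation}\label{s2}

We observe $T$ independent vectors $\mathbf{x}_1,\dots,\mathbf{x}_T\in\mathbb{R}^N$, all drawn from $N(0,\Sigma_1)$ or all drawn from $N(0,\Sigma_2)$. Let $P_T(\Sigma_1,\Sigma_2)$ be the smallest average error probability under equal priors. Write $\varphi$ for the standard normal density and $Q(x)=\int_x^\infty\varphi$.

\begin{defn}
The discriminability of $\Sigma_1$ and $\Sigma_2$ with $T$ samples is
\begin{align}
d_T(\Sigma_1,\Sigma_2)=Q^{-1}\big(P_T(\Sigma_1,\Sigma_2)\big).
\end{align}
\end{defn}

The number $2d_1$ is the Bayes discriminability index of signal detection theory \cite{das}. Clearly $d_T$ is finite, nonnegative and symmetric, and it vanishes only when $\Sigma_1=\Sigma_2$.

Let $\lambda_1,\dots,\lambda_N$ be the generalized eigenvalues of the pair, that is, the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. Put $t_k=\ln\lambda_k$ and $t=(t_1,\dots,t_N)$. An invertible linear map turns $\Sigma_2$ into the identity and $\Sigma_1$ into $\mathrm{diag}(e^{t_k})$. In these coordinates the statistics $y_k=\ln(\frac12\sum_{l}x_{k,l}^2)$ are sufficient. Their joint density is $g_T(y)$ under one hypothesis and $g_T(y-t)$ under the other, where
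\begin{align}
g_T(y)=\prod_{k=1}^N\frac{\exp(Ty_k/2-e^{y_k})}{\Gamma(T/2)}.
\end{align}
Hence
\begin{align}
P_T=\frac12\int_{\mathbb{R}^N}\min\{g_T(y),g_T(y-t)\}\,dy. \label{overlap}
\end{align}
We write $P_T(t)$ and $d_T(t)$ when convenient. Formula (\ref{overlap}) defines them for every real $T>0$, and all our results hold for such $T$.

For $0\le\re s\le1$, direct integration gives $\int g_T(y)^s g_T(y-t)^{1-s}dy=e^{-TJ(s)}$, where
\begin{align}
J(s)=\frac12\sum_{k=1}^N\Big[\ln\big(1-s+se^{t_k}\big)-st_k\Big]. \label{J}
\end{align}
The Chernoff information is
\begin{align}
CI(\Sigma_1||\Sigma_2)=\max_{0\le s\le1}J(s).
\end{align}
With principal logarithms, (\ref{J}) also defines an analytic function on the upper half-plane $\HH=\{\im s>0\}$.

A normalized Gaussian tree has unit variances and edge weights $0<|w_{ij}|<1$. The correlation of two nodes is the product of the weights on the path between them. We identify a tree with its covariance matrix. A \emph{grafting operation} deletes an edge $e_{ip}$ and inserts an edge $e_{iq}$ of the same weight, where $q$ lies in the component of $p$. A \emph{grafting chain} is a sequence of such operations. The covariance determinant is $\prod(1-w_{ij}^2)$, so grafting preserves entropy. For two trees connected by one operation, Li et al.\ \cite{li2017} showed that the Chernoff information equals
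\begin{align}
f(w_1,w_2)=\frac12\ln\Big(1+\frac{w_2^2(1-w_1)}{2(1-w_2^2)}\Big), \label{graft}
\end{align}
where $w_2$ is the weight of the moved edge and $w_1$ is the correlation of $p$ and $q$.

\section{Error probability and generalized eigenvalues}\label{s3}

In this section $t\ne0$, and $C>0$ denotes the Chernoff information.

\subsection{A planar formula for the error probability}

On $[0,1]$ the function $J$ does not exceed $C$. Its larger real values are taken along a curve in $\HH$, and this curve determines the error probability for all $T$.

\begin{prop}\label{path}
For each $u>C$ there is exactly one point $s(u)\in\HH$ with $J(s(u))=u$. Define
\begin{align}
\theta(u)=\arg\frac{s(u)}{1-s(u)}\in(0,\pi)\quad\text{for }u>C,
\end{align}
and $\theta(u)=0$ for $0\le u\le C$. Then $\theta$ is continuous, and for all $T>0$,
\begin{align}
2P_T=\frac{T}{\pi}\int_0^\infty\theta(u)e^{-Tu}\,du. \label{planar}
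\end{align}
\end{prop}

The proof is given in \ref{A1}.

Formula (\ref{planar}) has a geometric meaning. Let $U$ be exponential with rate $T$, and let $\Theta$ be independent of $U$ and uniform on $(0,\pi)$. Then $\sqrt{2TU}$ and $\Theta/2$ are the polar coordinates of a standard planar Gaussian vector folded into the first quadrant. Its first coordinate
\begin{align}
X=\sqrt{2TU}\cos(\Theta/2) \label{X}
\end{align}
has density $2\varphi$ on $(0,\infty)$. By (\ref{planar}), the event $\mathcal{E}=\{\Theta<\theta(U)\}$ satisfies
\begin{align}
\Pr(\mathcal{E})=2P_T=\Pr(X>d_T). \label{event}
\end{align}
Thus $d_T$ is the position of the vertical line that cuts off the same Gaussian measure as $\mathcal{E}$.

\subsection{Repeating a difference}

Applying the same change of scale $c$ times replaces $t$ by $ct$. The next result says that this multiplies the discriminability by less than $c$.

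\begin{prop}\label{scale}
For every $t\neq0$, $T>0$ and $c>1$,
\begin{align}
d_T(ct)<c\,d_T(t).
\end{align}
\end{prop}

This is the main analytic step. We show that $2P_T(ct)$ decreases at $c=1$ at a rate smaller than $\mathbb{E}[(X^2-1)\mathbf{1}_{\mathcal{E}}]$. Among events of the same probability, this expectation is largest for $\{X>d_T\}$, and that value corresponds to linear growth of $d_T$. The details are in \ref{A2}.

\subsection{Repeating the observation}

For two Gaussians that differ only in their means, discriminability grows exactly as $\sqrt T$. For two that differ only in their covariances, it grows at least as fast.

\begin{prop}\label{samples}
For every $t\ne0$, the function $T\mapsto d_T(t)/\sqrt T$ is nondecreasing on $(0,\infty)$ and tends to $\sqrt{2C}$. In particular $P_T\ge Q(\sqrt{2TC})$ for all $T>0$.
\end{prop}

The proof, in \ref{A3}, is a single-crossing argument for the integral of $\theta$.

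\section{The triangle inequality}\label{s4}

\subsection{Exact error probability}

We can now state the main result.

\begin{prop}\label{main}
For every $N\ge1$ and $T>0$, $d_T$ is a metric on the $N\times N$ positive definite matrices. That is, any three nondegenerate zero-mean Gaussian models satisfy
\begin{align}
d_T(\Sigma_1,\Sigma_3)\le d_T(\Sigma_1,\Sigma_2)+d_T(\Sigma_2,\Sigma_3). \label{triangle}
\end{align}
The inequality is strict unless $\Sigma_2$ equals $\Sigma_1$ or $\Sigma_3$.
\end{prop}

The sets $\{t:d_T(t)\le r\}$ are convex because $g_T$ is log-concave. Together with Proposition \ref{scale}, this makes $d_T(t)$ subadditive in $t$. A majorization inequality then handles matrices that do not commute. The full proof is in \ref{A4}.

Inequality (\ref{triangle}) is the same as (\ref{headline}). It also holds, with values in $[0,\infty]$, for zero-mean Gaussian sequences with nondegenerate finite-dimensional marginals. Indeed, the total variation distance of the first $N$ coordinates increases to that of the whole sequences.

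\subsection{Chernoff information and sample size}

Fix $0<\delta<1/2$ and let $\Sigma_1\ne\Sigma_2$. By Propositions \ref{path} and \ref{samples}, $d_T$ increases continuously and strictly from $0$ to $\infty$. So there is a unique real number $T_\delta(\Sigma_1,\Sigma_2)$ at which the error probability equals $\delta$. The number of samples needed for error at most $\delta$ is $\lceil T_\delta\rceil$. We put $T_\delta(\Sigma,\Sigma)=\infty$.

\begin{prop}\label{CImetric}
For zero-mean Gaussian models, both $\sqrt{CI}$ and $T_\delta^{-1/2}$ are metrics on the $N\times N$ positive definite matrices.
\end{prop}

Only the triangle inequalities need proof. For $\sqrt{CI}$, divide (\ref{triangle}) by $\sqrt{2T}$ and let $T\to\infty$. For the sample size, let $a=T_\delta(\Sigma_1,\Sigma_2)^{-1/2}$ and $b=T_\delta(\Sigma_2,\Sigma_3)^{-1/2}$, which we may assume positive. Take $T=(a+b)^{-2}$. Since $T\le a^{-2}$ and $T\le b^{-2}$, Proposition \ref{samples} gives
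\begin{align}
d_T(\Sigma_1,\Sigma_2)\le\frac{a}{a+b}Q^{-1}(\delta),\qquad
d_T(\Sigma_2,\Sigma_3)\le\frac{b}{a+b}Q^{-1}(\delta).
\end{align}
By (\ref{triangle}), $d_T(\Sigma_1,\Sigma_3)\le Q^{-1}(\delta)$. Hence $T_\delta(\Sigma_1,\Sigma_3)\ge(a+b)^{-2}$, as required.

To recover Sra's theorem, consider $\Sigma_1\oplus\Sigma_1^{-1}$ and $\Sigma_2\oplus\Sigma_2^{-1}$. The logarithms of their generalized eigenvalues are $\pm t_k$. The corresponding function (\ref{J}) is concave and symmetric about $s=1/2$, so
\begin{align}
CI(\Sigma_1\oplus\Sigma_1^{-1}||\Sigma_2\oplus\Sigma_2^{-1})=\sum_k\ln\cosh\frac{t_k}{2}=S(\Sigma_1,\Sigma_2).
\end{align}

\subsection{Cases without the triangle inequality}

The Chernoff metric cannot be obtained by proving a triangle inequality for each $s$ and then maximizing. In one dimension,
\begin{align}
J(s)=\frac{s(1-s)t^2}{4}\Big(1+\frac{(1-2s)t}{3}+O(t^2)\Big).
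\end{align}
Fix $s\in(0,1)$ with $s\ne1/2$, and take a small $t$ with the sign of $1-2s$. Then doubling $t$ more than doubles $\sqrt{J(s)}$.

The assumption on the means is also needed. Consider $N(0,\epsilon^2)$, $N(0,1)$ and $N(1,\epsilon^2)$ with $\epsilon<1$. The first and last have Chernoff information $1/(8\epsilon^2)$. For the other two pairs it is at most $\ln(1/\epsilon)+1/2$, since Chernoff information is bounded by either Kullback--Leibler divergence. So the triangle inequality fails for small $\epsilon$.

\section{Gaussian trees connected by grafting chains}\label{s5}

\subsection{Bounds for arbitrary chains}

\begin{prop}\label{chain}
Let $G_0,\dots,G_n$ be Gaussian trees on the same nodes, and put $r_j=\sqrt{CI(G_{j-1}||G_j)}$. Then
\begin{align}
\max\Big\{0,\ 2\max_j r_j-\sum_j r_j\Big\}\le\sqrt{CI(G_0||G_n)}\le\sum_j r_j, \label{polygon}
\end{align}
and $P_T(G_0,G_n)\ge Q\big(\sqrt{2T}\sum_j r_j\big)$ for every $T>0$.
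\end{prop}

The upper bound is Proposition \ref{CImetric} applied repeatedly. For the lower bound, apply the same argument to the longest step, going around the closed polygon $G_0,\dots,G_n,G_0$. The last statement follows from Proposition \ref{samples}.

If each step is one grafting operation, then every $r_j^2$ is given by (\ref{graft}). The bounds are then explicit and do not depend on how the operations overlap.

They also limit the decrease of Chernoff information observed in \cite{li2017}. A further operation can lower $\sqrt{CI}$ by at most its own length $r_j$. The fourth example in Table~1 of \cite{li2017} has $r_1^2=0.3132$ and $r_2^2=0.0056$. Inequality (\ref{polygon}) places the end-to-end Chernoff information in $[0.23,0.41]$, and the reported value is $0.3102$.

\subsection{Sharpness}

One might expect a stronger inequality for trees with the same entropy and the same edge weights. The next result rules this out.

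\begin{prop}\label{sharp}
Let $v_1,\dots,v_M$ be points of a Euclidean space, and let $T,\epsilon>0$. There are normalized Gaussian trees $G_1,\dots,G_M$ on a common node set with the following properties. Their edge sets are pairwise different, any two of them are connected by a grafting chain, and for all $a,b$,
\begin{align}
\Big|\frac{d_T(G_a,G_b)}{\sqrt T}-\|v_a-v_b\|\Big|<\epsilon,\qquad
\Big|\sqrt{2CI(G_a||G_b)}-\|v_a-v_b\|\Big|<\epsilon.
\end{align}
\end{prop}

The construction is in \ref{A5}.

Three nonnegative numbers that satisfy the triangle inequalities are the side lengths of a possibly degenerate plane triangle. So the closure of the set of triples of values of $d_T$, or of $\sqrt{CI}$, attained by such trees is exactly the set cut out by the triangle inequalities. Likewise, every value in the interval (\ref{polygon}) is the distance between the ends of a plane polygonal path with steps $r_j$, and can therefore be approached.

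These statements allow arbitrarily many nodes, and arbitrarily many grafting operations in each step. We do not claim sharpness for a fixed number of nodes or for steps consisting of one operation.

\section{Dimension reduction}\label{s6}

Suppose that only $\mathbf{A}\mathbf{x}$ is observed, where $\mathbf{A}$ is an $N_O\times N$ matrix of rank $N_O\ge1$. Define
\begin{align}
\rho_{\mathbf{A}}(\Sigma_1,\Sigma_2)=\sqrt{CI(\mathbf{A}\Sigma_1\mathbf{A}^\top||\mathbf{A}\Sigma_2\mathbf{A}^\top)},\qquad
\rho=\max_{\mathbf{A}}\rho_{\mathbf{A}}.
\end{align}
The maximum is attained by a matrix of generalized eigenvectors \cite{li2017}. In practice this matrix is computed from approximate models, and eigenvectors can change abruptly under small perturbations. Its performance is nevertheless stable.

\begin{prop}\label{DR}
The function $\rho$ is a metric, and $\rho\le\sqrt{CI}$. If $\mathbf{A}'$ is optimal for the pair $(\Sigma_1',\Sigma_2')$ and $\epsilon=\rho(\Sigma_1,\Sigma_1')+\rho(\Sigma_2,\Sigma_2')$, then
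\begin{align}
\rho_{\mathbf{A}'}(\Sigma_1,\Sigma_2)\ge\rho(\Sigma_1,\Sigma_2)-2\epsilon.
\end{align}
\end{prop}

Each $\rho_{\mathbf{A}}$ satisfies the triangle inequality by Proposition \ref{CImetric}, and so does their maximum. Distinct covariance matrices give different variances to some linear form, so $\rho$ separates points. The bound $\rho\le\sqrt{CI}$ is the data processing inequality. Finally,
\begin{align}
\rho_{\mathbf{A}'}(\Sigma_1,\Sigma_2)\ge\rho_{\mathbf{A}'}(\Sigma_1',\Sigma_2')-\epsilon=\rho(\Sigma_1',\Sigma_2')-\epsilon\ge\rho(\Sigma_1,\Sigma_2)-2\epsilon.
\end{align}

\section{Conclusion}\label{s7}

For equiprobable zero-mean Gaussian models, the normal quantile of the error probability is a metric at every sample size, and Chernoff information is a squared metric. Differences between models therefore accumulate at most linearly on these scales. For three models of unrestricted dimension there is no further constraint, up to taking limits, even among trees connected by grafting chains.

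\begin{thebibliography}{99}

\bibitem{chernoff} H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Ann. Math. Statist. 23 (1952) 493--507.

\bibitem{westover} M. B. Westover, Asymptotic geometry of multiple hypothesis testing, IEEE Trans. Inform. Theory 54 (2008) 3327--3329.

\bibitem{tan} V. Y. F. Tan, A. Anandkumar, A. S. Willsky, Learning Gaussian tree models: Analysis of error exponents and extremal structures, IEEE Trans. Signal Process. 58 (2010) 2701--2714.

\bibitem{jog} V. Jog, P.-L. Loh, On model misspecification and KL separation for Gaussian graphical models, arXiv:1501.02320.

\bibitem{li2016} B. Li, S. Wei, Y. Wang, J. Yuan, Chernoff information of bottleneck Gaussian trees, arXiv:1601.06873.

\bibitem{li2017} B. Li, S. Wei, Y. Wang, J. Yuan, Chernoff information between Gaussian trees, arXiv:1712.09742.

\bibitem{li2017b} B. Li, S. Wei, Y. Wang, J. Yuan, Topological and algebraic properties of Chernoff information between Gaussian graphs, arXiv:1712.09741.

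\bibitem{sra} S. Sra, Positive definite matrices and the S-divergence, Proc. Amer. Math. Soc. 144 (2016) 2787--2797.

\bibitem{virosztek} D. Virosztek, The metric property of the quantum Jensen--Shannon divergence, Adv. Math. 380 (2021) 107595.

\bibitem{sra2} S. Sra, Metrics induced by Jensen--Shannon and related divergences on positive definite matrices, arXiv:1911.02643.

\bibitem{tzhang} T. Zhang, Metric properties: From $S$-divergence to quantum Jensen divergence, arXiv:2602.08164.

\bibitem{yzhang} Y. Zhang et al., On the properties of Kullback--Leibler divergence between multivariate Gaussian distributions, arXiv:2102.05485.

\bibitem{nielsen} F. Nielsen, Revisiting Chernoff information with likelihood ratio exponential families, Entropy 24 (2022) 1400.

\bibitem{das} A. Das, W. S. Geisler, Methods to integrate multinormals and compute classification measures, arXiv:2012.14331.

\bibitem{dmr} L. Devroye, A. Mehrabian, T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean, arXiv:1810.08693.

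\bibitem{zhou} Z. Zhou, P. Li, Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model, arXiv:1812.11269.

\bibitem{rice} S. O. Rice, Distribution of quadratic forms in normal random variables: Evaluation by numerical integration, SIAM J. Sci. Statist. Comput. 1 (1980) 438--448.

\bibitem{craig} J. W. Craig, A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations, in: Proc. IEEE MILCOM, 1991, pp. 571--575.

\bibitem{chaos} Sharp moment comparisons for Gaussian chaoses, preprint, arXiv:2612.29892.

\bibitem{prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{horn} A. Horn, On the singular values of a product of completely continuous operators, Proc. Natl. Acad. Sci. USA 36 (1950) 374--375.

\bibitem{bhatia} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

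\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{path}}\label{A1}

Coordinates with $t_k=0$ affect neither $J$ nor $P_T$, so we delete them. Put $a_k=e^{t_k}-1\ne0$ and
\[
I=\{\xi\in\mathbb{R}:1+a_k\xi>0\text{ for all }k\}.
\]
This open interval contains $[0,1]$. The function $J$ is analytic on $\Omega=(\mathbb{C}\setminus\mathbb{R})\cup I$, is strictly concave on $I$, and vanishes at $0$ and $1$. Its maximum over $I$ is therefore $C$, attained at a point $s^*\in(0,1)$. Uniformly as $s\to\infty$ in $\HH$,
\begin{align}
J(s)=\beta s+\frac N2\ln|s|+O(1),\qquad\beta=-\frac12\sum_kt_k. \label{asym}
\end{align}

\subsection{The path of steepest descent}

For $s\in\HH$,
\begin{align}
\im J'(s)=-\frac{\im s}{2}\sum_k\frac{a_k^2}{|1+a_ks|^2}<0.
\end{align}
A difference quotient of $J$ is an average of $J'$ along a segment, so it cannot vanish. Hence $J$ is injective on $\HH$ and has an analytic inverse on the open set $J(\HH)$.

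Since $J''(s^*)<0$, we can write $J=C-\psi^2$ near $s^*$, where $\psi$ is analytic and real on the real axis, $\psi(s^*)=0$ and $\psi'(s^*)>0$. For $u$ slightly above $C$ the required point is
\begin{align}
s(u)=\psi^{-1}\big(\ii\sqrt{u-C}\big). \label{local}
\end{align}
So $J(\HH)\cap(C,\infty)$ is nonempty and open. We show that it is also closed in $(C,\infty)$.

Suppose that $s_n\in\HH$ and that $J(s_n)$ is real and tends to $u>C$. We have $|J|\to\infty$ at infinity, by (\ref{asym}), and at each point $-1/a_k$. So a subsequence of $s_n$ converges either to a point of $\HH$ or to a real point $\xi$ different from all $-1/a_k$. In the second case,
\begin{align}
0=\lim\im J(s_n)=\frac\pi2\sum_{k:\,1+a_k\xi<0}\operatorname{sgn}a_k.
\end{align}
All $a_k$ in this sum have the sign opposite to $\xi$, so the sum must be empty. Then $\xi\in I$ and $u=J(\xi)\le C$, a contradiction. Thus $u\in J(\HH)$.

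It follows that $s(u)$ exists and is analytic for all $u>C$. By (\ref{local}), it extends to $s(C)=s^*$ as a smooth function of $\sqrt{u-C}$. In particular $\theta$ is continuous. Also $|s(u)|\to\infty$ as $u\to\infty$, because $\re J$ is bounded above on bounded sets.

\subsection{Moving the contour}

Put
\begin{align}
z(u)=\ln\frac{s(u)}{1-s(u)},\qquad dz=\frac{ds}{s(1-s)},\qquad \im z(u)=\theta(u).
\end{align}
Let $R$ be analytic on $\Omega$, real on $I$, and $O(|s|)$ at infinity. We claim that
\begin{align}
\frac1{2\pi\ii}\int_{s^*-\ii\infty}^{s^*+\ii\infty}\frac{R(s)e^{-TJ(s)}}{s(1-s)}\,ds
=\frac1\pi\im\int_C^\infty R(s(u))e^{-Tu}\,dz(u). \label{contour}
\end{align}
By (\ref{asym}) the integrand on the left is $O(|s|^{-1-NT/2})$. By conjugate symmetry the left side is $\frac1\pi\im$ of the integral over the upper half of the line.

Join $s(u)$ to this half-line by the arc in $\HH$ of the circle with center $s^*$ and radius $r=|s(u)-s^*|$. Along the arc, $\re s$ lies between $s^*$ and $\re s(u)$. So (\ref{asym}) gives
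\[
\re J(s)\ge\min\Big\{u,\frac N2\ln r\Big\}-O(1)
\]
on the arc, and the right side tends to infinity with $u$. The arc has length $O(r)$, and $R(s)/(s(1-s))=O(1/r)$ on it. Its contribution therefore tends to zero, and Cauchy's theorem proves (\ref{contour}).

\subsection{The error probability}

For $a,b>0$ and $0<s_0<1$, the residue theorem gives
\begin{align}
\min\{a,b\}=\frac1{2\pi\ii}\int_{s_0-\ii\infty}^{s_0+\ii\infty}\frac{a^sb^{1-s}}{s(1-s)}\,ds. \label{min}
\end{align}
Insert this in (\ref{overlap}). The double integral converges absolutely, so
\begin{align}
2P_T=\frac1{2\pi\ii}\int_{s_0-\ii\infty}^{s_0+\ii\infty}\frac{e^{-TJ(s)}}{s(1-s)}\,ds. \label{inversion}
\end{align}
With $s_0=s^*$ and $R=1$, formula (\ref{contour}) gives $2P_T=\frac1\pi\int_C^\infty e^{-Tu}d\theta(u)$. Integration by parts yields (\ref{planar}), since $\theta(C)=0$ and $\theta$ is bounded.

\section{Proof of Proposition~\ref{scale}}\label{A2}

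We keep the notation of \ref{A1}.

\subsection{The logistic coordinate}

The function $\sigma(z)=1/(1+e^{-z})$ maps the strip $0<\im z<\pi$ onto $\HH$, and $s(u)=\sigma(z(u))$. For $|\im z|<\pi$ and real $\tau$, define
\begin{align}
j(z,\tau)=\int_0^\tau\big[\sigma(z+r)-\sigma(z)\big]dr,\qquad
h(z,\tau)=\int_0^\tau r\,\sigma(z+r)\,dr.
\end{align}
If $s=\sigma(z)$, the derivative of $\ln(1-s+se^\tau)-s\tau$ in $\tau$ is $\sigma(z+\tau)-\sigma(z)$. Hence
\begin{align}
J(\sigma(z))=\frac12\sum_kj(z,t_k). \label{Jj}
\end{align}
Integration by parts shows that
\[
\partial_zh=\int_0^\tau r\,\sigma'(z+r)\,dr=\tau\,\partial_\tau j-j.
\]
Let $\dot J(s)$ be the derivative at $c=1$ of (\ref{J}) with $t$ replaced by $ct$. Then
\begin{align}
\dot J=J+\frac{dH}{dz},\qquad\text{where } H(z)=\frac12\sum_kh(z,t_k). \label{Jdot}
\end{align}

\subsection{An inequality along the path}

Put $\eta(u)=\im H(z(u))$. Since $z(C)$ is real, $\eta(C)=0$. We claim that
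\begin{align}
0\le\eta(u)<u\sin\theta(u)\qquad\text{for all }u>C. \label{key}
\end{align}
Fix $u$ and write $z=z(u)=x+\ii\theta$. For real $y$ we have $\sigma(y+\ii\theta)=\frac12+q(y)+\ii p(y)$, where
\begin{align}
q(y)=\frac{\sinh y}{2(\cosh y+\cos\theta)},\qquad
p(y)=\frac{\sin\theta}{2(\cosh y+\cos\theta)}>0.
\end{align}
So $\im h(z,\tau)=\int_0^\tau r\,p(x+r)\,dr\ge0$ for either sign of $\tau$. This proves the left inequality in (\ref{key}).

For the right inequality, keep $z$ fixed and consider
\begin{align}
K(\tau)=\sin\theta\,\re j(z,\tau)-x\im j(z,\tau)-\im h(z,\tau).
\end{align}
Then $K(0)=K'(0)=0$. With $y=x+\tau$,
\begin{align}
K''(\tau)&=\sin\theta\,q'(y)-p(y)-y\,p'(y)\nonumber\\
&=\frac{\sin\theta\,\big[(1+\cos\theta\cosh y)-(\cosh y+\cos\theta)+y\sinh y\big]}{2(\cosh y+\cos\theta)^2}\nonumber\\
&=\frac{\sin\theta\,\big[y\sinh y-(1-\cos\theta)(\cosh y-1)\big]}{2(\cosh y+\cos\theta)^2}.
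\end{align}
Comparing Taylor coefficients gives $y\sinh y\ge2(\cosh y-1)$. Since $1-\cos\theta<2$, it follows that $K''>0$ except at $y=0$. Thus $K(\tau)>0$ for all $\tau\ne0$.

Now sum over $\tau=t_k$. By (\ref{Jj}), $\frac12\sum_kj(z,t_k)=u$ is real, so the terms containing the factor $x$ add up to zero. We obtain
\[
0<\frac12\sum_kK(t_k)=u\sin\theta-\eta(u),
\]
which proves (\ref{key}).

\subsection{Main proof}

Apply (\ref{inversion}) to $ct$, keeping the line $\re s=s^*$ fixed. The derivative of the integrand in $c$ is $O(|s|^{-1-NT/2})$, uniformly for $c$ near $1$, so we may differentiate under the integral. The function $R=\dot J$ is admissible in (\ref{contour}). Using (\ref{Jdot}) and then integrating by parts, we get
\begin{align}
-2\frac{d}{dc}P_T(ct)\Big|_{c=1}
&=\frac T\pi\int_C^\infty e^{-Tu}\big(u\,d\theta(u)+d\eta(u)\big)\nonumber\\
&=\frac T\pi\int_C^\infty\big[(Tu-1)\theta(u)+T\eta(u)\big]e^{-Tu}\,du\nonumber\\
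&<\frac T\pi\int_C^\infty\big[(Tu-1)\theta(u)+Tu\sin\theta(u)\big]e^{-Tu}\,du. \label{flux}
\end{align}
The boundary terms vanish because $\theta(C)=\eta(C)=0$, $0\le\theta\le\pi$ and $0\le\eta\le u$. The last step is (\ref{key}).

By (\ref{X}), $X^2=TU(1+\cos\Theta)$. Integrating over $0<\Theta<\theta(U)$ shows that the last line of (\ref{flux}) equals $\mathbb{E}[(X^2-1)\mathbf{1}_{\mathcal{E}}]$. Write $d=d_T(t)$. Pointwise,
\[
(X^2-d^2)\big(\mathbf{1}_{\mathcal{E}}-\mathbf{1}_{\{X>d\}}\big)\le0,
\]
and the two events have the same probability by (\ref{event}). Hence
\begin{align}
\mathbb{E}\big[(X^2-1)\mathbf{1}_{\mathcal{E}}\big]\le2\int_d^\infty(x^2-1)\varphi(x)\,dx=2d\,\varphi(d).
\end{align}

Let $D(c)=d_T(ct)$. The left side of (\ref{flux}) is $2\varphi(d)D'(1)$, so $D'(1)<D(1)$. Applying this to $ct$ in place of $t$ gives $cD'(c)<D(c)$ for every $c>0$. Therefore $D(c)/c$ is strictly decreasing, which proves the proposition.

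\section{Proof of Proposition~\ref{samples}}\label{A3}

\subsection{A second inequality along the path}

We have $j(z,0)=\partial_\tau j(z,0)=0$ and $\partial_\tau^2j=\sigma'(z+\tau)$. By Taylor's formula and (\ref{Jj}),
\begin{align}
J(\sigma(z))=\int_{\mathbb{R}}\sigma'(z+r)\,\omega(r)\,dr,
\end{align}
where
\[
\omega(r)=\frac12\sum_k|t_k-r|\,\mathbf{1}\{r\text{ lies between }0\text{ and }t_k\}\ge0.
\]
So $L(z)=\int\sigma(z+r)\omega(r)dr$ is an antiderivative of $J(\sigma(z))$, and it is real on the real axis. Let $A(u)=\int_0^u\theta(v)dv$. Integrating along the path gives
\begin{align}
\im L(z(u))=\int_C^uv\,d\theta(v)=u\theta(u)-A(u).
\end{align}
On the other hand,
\[
|\sigma'(y+\ii\theta)|=\frac{1}{2(\cosh y+\cos\theta)},
\]
so $\im\sigma(y+\ii\theta)=\sin\theta\,|\sigma'(y+\ii\theta)|$. Hence
\begin{align}
\im L(z(u))=\sin\theta(u)\int|\sigma'(z(u)+r)|\,\omega(r)\,dr\ge u\sin\theta(u).
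\end{align}
Combining the two expressions, we find
\begin{align}
A(u)\le u\big(\theta(u)-\sin\theta(u)\big). \label{key2}
\end{align}
This also holds for $0\le u\le C$, where both sides vanish.

\subsection{Main proof}

Fix $T_0>0$ and put $C_0=d_{T_0}^2/(2T_0)$. Define $\theta_0(u)=2\arccos\sqrt{C_0/u}$ for $u>C_0$, and $\theta_0(u)=0$ otherwise. By (\ref{X}), the event $\{\Theta<\theta_0(U)\}$ is $\{X>\sqrt{2TC_0}\}$. So for every $T>0$,
\begin{align}
2Q(\sqrt{2TC_0})=\frac T\pi\int_0^\infty\theta_0(u)e^{-Tu}\,du. \label{craig}
\end{align}
For $u>C_0$ we have $u=C_0/\cos^2(\theta_0(u)/2)$, and therefore
\[
\int_{C_0}^uv\,d\theta_0(v)=2C_0\tan\frac{\theta_0(u)}{2}=u\sin\theta_0(u).
\]
It follows that $A_0(u)=\int_0^u\theta_0(v)dv$ satisfies
\begin{align}
A_0(u)=u\big(\theta_0(u)-\sin\theta_0(u)\big)\qquad\text{for all }u\ge0. \label{A0}
\end{align}
Let $B=A-A_0$. Subtracting (\ref{craig}) from (\ref{planar}) and integrating by parts gives
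\begin{align}
2P_T-2Q(\sqrt{2TC_0})=\frac{T^2}{\pi}\int_0^\infty B(u)e^{-Tu}\,du. \label{laplace}
\end{align}
By the choice of $C_0$, this vanishes at $T=T_0$.

The function $\vartheta-\sin\vartheta$ is strictly increasing. By (\ref{key2}) and (\ref{A0}), $B(u)>0$ therefore implies $B'(u)=\theta(u)-\theta_0(u)>0$. So once $B$ is positive it stays positive. If $B$ is never positive, then (\ref{laplace}) is nonpositive for all $T$. Otherwise there is $u_0$ with $B\le0$ on $[0,u_0]$ and $B>0$ on $(u_0,\infty)$. For $T>T_0$ we then have
\begin{align}
\int_0^\infty B(u)e^{-Tu}\,du\le e^{-(T-T_0)u_0}\int_0^\infty B(u)e^{-T_0u}\,du=0.
\end{align}
In both cases $d_T\ge\sqrt{2TC_0}=\sqrt{T/T_0}\,d_{T_0}$ for $T>T_0$.

Finally, $\theta$ is bounded, vanishes on $[0,C]$ and is positive on $(C,\infty)$. So (\ref{planar}) gives $-T^{-1}\ln P_T\to C$. Since $-\ln Q(d)\sim d^2/2$ as $d\to\infty$, we conclude that $d_T^2/T\to2C$.

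\section{Proof of Proposition~\ref{main}}\label{A4}

We use three standard facts.
\begin{enumerate}
\item If $F(y,t)$ is jointly log-concave, then $\int F(y,t)dy$ is log-concave in $t$ \cite{prekopa}.
\item For square matrices with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, we have $\prod_{k\le m}\varsigma_k(YZ)\le\prod_{k\le m}\varsigma_k(Y)\varsigma_k(Z)$ for every $m$ \cite{horn}.
\item Let $a,b\in\mathbb{R}^N$ be arranged in decreasing order. If $\sum_{k\le m}a_k\le\sum_{k\le m}b_k$ for all $m$, with equality for $m=N$, then $a$ is a convex combination of permutations of $b$ \cite[Chapter II]{bhatia}.
\end{enumerate}

\subsection{Subadditivity in the eigenvalues}

The density $g_T$ is log-concave, and a minimum of log-concave functions is log-concave. By (\ref{overlap}) and the first fact, $P_T(t)$ is log-concave in $t$. Since $Q^{-1}$ is decreasing, the value of $d_T$ at a convex combination of vectors is at most the largest of its values at those vectors. Also, $d_T(t)$ is invariant under permutations of the coordinates.

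Let $t,t'\ne0$, and put $a=d_T(t)$ and $b=d_T(t')$. Write
\begin{align}
t+t'=\frac a{a+b}\Big(\frac{a+b}a\,t\Big)+\frac b{a+b}\Big(\frac{a+b}b\,t'\Big).
\end{align}
By Proposition \ref{scale}, $d_T$ is smaller than $a+b$ at both vectors in parentheses. Hence
\begin{align}
d_T(t+t')<d_T(t)+d_T(t'). \label{subadd}
\end{align}

\subsection{Arbitrary covariance matrices}

If $\Sigma_2$ equals $\Sigma_1$ or $\Sigma_3$, then (\ref{triangle}) is an equality. Otherwise let $t$, $t'$ and $t''$ be the logarithms of the generalized eigenvalues of $(\Sigma_1,\Sigma_2)$, $(\Sigma_2,\Sigma_3)$ and $(\Sigma_1,\Sigma_3)$, each in decreasing order. Then $t,t'\ne0$. These three vectors are twice the logarithms of the singular values of
\[
Z=\Sigma_2^{-1/2}\Sigma_1^{1/2},\qquad Y=\Sigma_3^{-1/2}\Sigma_2^{1/2},\qquad YZ=\Sigma_3^{-1/2}\Sigma_1^{1/2},
\]
respectively. By the second fact, $\sum_{k\le m}t''_k\le\sum_{k\le m}(t_k+t'_k)$ for all $m$. Equality holds for $m=N$ because determinants multiply. By the third fact, $t''$ is a convex combination of permutations of $t+t'$. With (\ref{subadd}) this gives
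\begin{align}
d_T(t'')\le d_T(t+t')<d_T(t)+d_T(t').
\end{align}

\section{Proof of Proposition~\ref{sharp}}\label{A5}

\subsection{Choice of the weights}

Replace each $v_a$ by $\big(v_a,\sqrt{R^2-\|v_a\|^2}\big)$ with $R$ large. This changes the distances by $O(1/R)$. We may therefore assume that the points lie in $\mathbb{R}^m$ with $m\ge2$ and all have the same norm $R>0$.

Let $\gamma_1,\gamma_2,\dots$ be independent and uniform on the unit sphere of $\mathbb{R}^m$. For each $a$, define $\xi^a\in\mathbb{R}^n$ by
\begin{align}
\xi^a_j=2\sqrt{m/n}\,\langle v_a,\gamma_j\rangle.
\end{align}
The following statements hold almost surely, and we fix a realization for which they do. All entries are nonzero and $O(n^{-1/2})$. By the law of large numbers, $\|\xi^a-\xi^b\|\to2\|v_a-v_b\|$ as $n\to\infty$.

The variables $\langle v_a,\gamma_j\rangle$ are bounded, and their distribution does not depend on $a$. So their empirical quantile functions converge in $L^2(0,1)$ to a common limit. Equivalently, the sorted versions of $\xi^a$ and $\xi^1$ are at Euclidean distance $o(1)$. Hence there are rearrangements $w^a$ of the single vector $\xi^1$ with $\|w^a-\xi^a\|\to0$, and
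\begin{align}
\|w^a-w^b\|\to2\|v_a-v_b\|. \label{wdist}
\end{align}

For large $n\ge M$, let $G_a$ be the following tree on $n+1$ nodes. It contains the path $1,2,\dots,n$ with weights $w_1^a,\dots,w_{n-1}^a$, and node $n+1$ is joined to node $a$ with weight $w_n^a$. These trees have different edge sets and the same multiset of weights.

\subsection{Connection by grafting chains}

Any tree can be turned into the star with center $1$ by grafting operations. Root it at $1$, and repeatedly detach a node of depth at least two from its parent and attach it to the root.

In this star, the weights at two leaves $i$ and $j$ can be exchanged by three operations. Replace $e_{i1}$ by $e_{ij}$, then $e_{1j}$ by $e_{1i}$, and then $e_{ji}$ by $e_{j1}$. Grafting operations are reversible. So any two trees on the same nodes with the same multiset of weights are connected by a grafting chain.

\subsection{The limiting distances}

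The inverse covariance matrix of a normalized tree has entry $-w_{ij}/(1-w_{ij}^2)$ on each edge, diagonal entries $1+\sum_jw_{ij}^2/(1-w_{ij}^2)$, and zeros elsewhere \cite[Proposition 1]{li2017}. Let $\Sigma_a$ and $W_a$ be the covariance matrix and the weighted adjacency matrix of $G_a$. The degrees are at most three and the weights are $O(n^{-1/2})$. Hence
\begin{align}
\Sigma_a^{-1}=\mathbf{I}-W_a+E_a,
\end{align}
where the Frobenius norm of $E_a$ and the operator norm of $W_a$ are $O(n^{-1/2})$, and $\|W_a\|_F=O(1)$. It follows that
\begin{align}
\big\|\Sigma_a^{1/2}\Sigma_b^{-1}\Sigma_a^{1/2}-\mathbf{I}-(W_a-W_b)\big\|_F\to0.
\end{align}
Put $\Delta=\|v_a-v_b\|$. By (\ref{wdist}),
\[
\|W_a-W_b\|_F^2=2\|w^a-w^b\|^2+o(1)\to8\Delta^2.
\]
So the pair $(G_a,G_b)$ has $\max_k|t_k|\to0$ and $\sum_kt_k^2\to8\Delta^2$. Expanding (\ref{J}) gives
\begin{align}
J(s)=\frac{s(1-s)}4\sum_kt_k^2+o(1)\to2\Delta^2s(1-s),
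\end{align}
uniformly on bounded sets of $s$. In particular $CI(G_a||G_b)\to\Delta^2/2$.

On the line $\re s=1/2$ we have $|e^{-TJ(s)}|\le e^{-TJ(1/2)}\le1$. By (\ref{inversion}) and dominated convergence,
\begin{align}
2P_T(G_a,G_b)\to\frac1{2\pi\ii}\int_{1/2-\ii\infty}^{1/2+\ii\infty}\frac{e^{-2T\Delta^2s(1-s)}}{s(1-s)}\,ds=2Q(\sqrt T\Delta).
\end{align}
The last equality is (\ref{min}) integrated for the densities of $N(0,1)$ and $N(2\sqrt T\Delta,1)$. Thus $d_T(G_a,G_b)/\sqrt T\to\Delta$. Taking first $R$ and then $n$ large enough proves the proposition.

\end{document}
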